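\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\te}{\mathrm{te}}
\newcommand{\Rreg}{R_{\mathrm{reg}}}
\newcommand{\Rcl}{R_{\mathrm{cl}}}

\title{One step is enough: an elementary proof that\\ graph smoothing helps before it hurts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two theorems of Keriven on \emph{mean aggregation} over latent space random
graphs. They state that, in a regression problem and in a classification problem, finitely
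many smoothing steps give a lower test risk than both no smoothing and infinite smoothing.
The original proofs approximate all nodes uniformly by chaining, then remove a
regularization of the degrees by truncation. We give one short proof of both theorems, with
no concentration inequality. Because edge weights decrease with distance, aggregation moves
a node by at most its average distance to the other nodes, however small its degree. Given
this bound, the law of large numbers at a single node suffices. The argument also covers
the unregularized kernel, and gives the exact limit risk at every depth for regression and
after one step for classification.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) compute node representations by passing messages along edges.
A basic instance is \textbf{mean aggregation}, in which the features $z_i$ on a graph with
weights $a_{ij}$ are updated by
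\[
  z_i^{(k+1)}=\frac{\sum_j a_{ij}z_j^{(k)}}{\sum_j a_{ij}} .
\]
Repeating this forever makes all nodes alike, which is called \emph{oversmoothing}
\cite{Li,Oono}. Yet a few rounds often help. Keriven \cite{K} proved that both effects
occur in a single model, where features are projections of latent variables, weights are a
Gaussian kernel plus a small constant $\epsilon$, and labels are predicted by ridge
regression. The main results of that paper \cite[Thms.~2 and 5]{K} say that, for Gaussian
regression and for a mixture of two Gaussians, the test risks satisfy
\begin{equation}\label{eq:goal}
  \Rr^{(k^\star)}<\min\big(\Rr^{(0)},\Rr^{(\infty)}\big)
  \quad\text{for some finite } k^\star\geq 1
\end{equation}
with high probability.

The difficulty is the division by the degrees, which are tiny for nodes in the Gaussian
tails. In \cite{K}, they are bounded below using $\epsilon$. Dudley's chaining inequality
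then compares all smoothed nodes at once with a nonlinear map that depends on $\epsilon$.
A truncation argument, different for each model, bounds the bias due to $\epsilon$.
Finally, the errors are carried through the ridge estimator in four separate computations.

We show that \textbf{no lower bound on the degrees is needed}. Chebyshev's sum inequality
bounds the smoothed variables independently of the degrees and of $\epsilon$
(Lemma~\ref{lem:cheb}). This lets us take the limits $n\to\infty$ and $\epsilon\to0$
together, by uniform integrability. Since the risk depends only on averages over
exchangeable nodes, it is enough to do so at one node. What remains for each model is an
exact Gaussian computation. Chaining, truncation, the $\epsilon$-dependent maps and the
perturbation bounds all disappear.

The conclusions are also somewhat stronger. The required graph size no longer depends on
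$\epsilon$, and $\epsilon=0$ is allowed. For regression, we obtain the limit risk at every
depth, which is stated without proof in \cite[Sec.~4.2]{K}. For classification, we obtain
the exact one-step limit risk, left open in \cite[Sec.~5.1]{K}, and a separation condition
that does not depend on the dimension.

\paragraph{Related Work}
The model, the idea of comparing $k=1$ with $k=0$, and the one-step population maps are
from \cite{K}. We know of no other proof of its two theorems. The competition between
denoising and oversmoothing has since been studied on contextual stochastic block models
\cite{Wu,Wang}. Large-graph limits of message passing are obtained through concentration
inequalities in \cite{Maskey,Cordonnier}. Keriven and Viegas \cite{KV} use exchangeability
to deduce convergence of a risk from convergence at one node, on compact latent spaces. We
use the same reduction.

One aggregation step on the latent variables is a step of mean shift \cite{FH}, for which
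the linear action on Gaussian populations \cite{CP} and large-sample limits \cite{Chen}
have long been studied. It is also a form of attention. For softmax attention on unbounded
tokens, Bohbot et al.\ \cite{Bohbot} use chaining, while Boursier and Boyer \cite{BB}
combine concentration with a bound by the largest token norm. Lemma~\ref{lem:cheb} plays
the role of that bound, but its moments do not grow with $n$. Weighted moments are
similarly bounded by unweighted ones in the analysis of consensus-based optimization
\cite{GHV}, and mean-field limits of normalized Gaussian attention with noncompact laws are
studied in \cite{Chaos}. We therefore claim no novelty for the tools or for the existence
of a large-graph limit. Our contribution is the short route to \eqref{eq:goal}, which uses
none of these results.

\paragraph{Outline}
Sec.~\ref{sec:prelim} recalls the model and Sec.~\ref{sec:over} treats $k=\infty$.
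Sec.~\ref{sec:limit} finds the limit risk for finite $k$. It is applied to regression in
Sec.~\ref{sec:reg} and to classification in Sec.~\ref{sec:cl}, which completes the proofs.
Since \cite{K} also gives finite-sample estimates, App.~\ref{app:rates} derives such
estimates from the same lemma. The main text does not rely on them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $|S|$ for the determinant, and
$\Nn_{\mu,\Sigma}$ for a Gaussian law or its density. The letter $g$ denotes a standard
Gaussian vector in $\RR^d$.

\paragraph{Random graph model.}
Let $(x_i,y_i)_{i\geq1}$ be iid copies of a pair $(x,y)\in\RR^d\times\RR$, a latent
variable and its label. We assume throughout that
\[
  \EE\|x\|^4<\infty,\qquad \EE y^2<\infty,\qquad \EE y=0,
\]
which holds in both problems of \cite{K}. Fix $M\in\RR^{d\times p}$ with $M^\top M=\Id$,
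and $\epsilon\in[0,1]$. For $1\leq i,j\leq n$, the features and edge weights are
\[
  z_i=M^\top x_i,\qquad a_{ij}=\epsilon+W_g(x_i,x_j),\qquad
  W_g(x,x')=e^{-\|x-x'\|^2/2}.
\]

\paragraph{Graph smoothing.}
Let $L$ be the stochastic matrix $L_{ij}=a_{ij}/\sum_l a_{il}$. After $k$ rounds, the
latent variables and features are $x_i^{(k)}=\sum_j (L^k)_{ij}x_j$ and
$z_i^{(k)}=M^\top x_i^{(k)}$.

\paragraph{Learning.}
The nodes are split deterministically into a training set $I_\tr$ and a test set $I_\te$,
of sizes $n_\tr,n_\te\geq\alpha n$ for a fixed $\alpha>0$. Given $\lambda>0$, the ridge
estimator and its test risk are
\begin{equation}\label{eq:ridge}
  \hat\beta=\Big(\lambda\Id+\frac1{n_\tr}\sum_{i\in I_\tr}z_i^{(k)}z_i^{(k)\top}\Big)^{-1}
  \frac1{n_\tr}\sum_{i\in I_\tr}y_iz_i^{(k)},\qquad
  \Rr^{(k)}=\frac1{n_\te}\sum_{i\in I_\te}\big(y_i-\hat\beta^\top z_i^{(k)}\big)^2 .
\end{equation}
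Whenever we let $n\to\infty$, we take $\epsilon=\epsilon_n$ to be an \emph{arbitrary}
sequence in $[0,1]$ tending to $0$.

\paragraph{A Gaussian identity.}
For $\Sigma$ positive definite, let $B=(\Id+\Sigma^{-1})^{-1}$ and
$d_\mu=(2\pi)^{d/2}\Nn_{\mu,\Id+\Sigma}$. Then
\begin{equation}\label{eq:bayes}
  W_g(x,x')\,\Nn_{\mu,\Sigma}(x')=d_\mu(x)\,\Nn_{\mu+B(x-\mu),\,B}(x').
\end{equation}
Up to the factor $(2\pi)^{d/2}$, this is Bayes' rule for a prior $x'\sim\Nn_{\mu,\Sigma}$
and an observation $x=x'+g$.

\section{Oversmoothing}\label{sec:over}

The case $k=\infty$ is standard, and we treat it as in \cite[Sec.~3]{K}.

\begin{proposition}\label{prop:over}
The limit $\Rr^{(\infty)}=\lim_{k\to\infty}\Rr^{(k)}$ exists, and
$\Rr^{(\infty)}\to\EE y^2$ in probability as $n\to\infty$.
\end{proposition}

\begin{proof}
The powers of a stochastic matrix with positive entries converge to a matrix with identical
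rows (the ergodic theorem for finite Markov chains). So all the $z_i^{(k)}$ tend to the
same vector $v$. By \eqref{eq:ridge}, all predictions tend to
$\frac{\|v\|^2}{\lambda+\|v\|^2}\bar y_\tr$, where $\bar y_\tr$ is the mean training label.
By the law of large numbers, $\bar y_\tr\to0$ and the mean of $y_i^2$ over $I_\te$ tends to
$\EE y^2$.
\end{proof}

\section{Finite smoothing: the large-graph limit}\label{sec:limit}

Let $\EE'$ denote expectation over an independent copy $x'$ of the latent variable. The
population version of smoothing is
\[
  \phi_0(x)=x,\qquad
  \phi_{k+1}(x)=\frac{\EE'\,W_g(x,x')\phi_k(x')}{\deg(x)},\qquad
  \deg(x)=\EE'\,W_g(x,x')>0 .
\]
The population version of \eqref{eq:ridge} is
\begin{equation}\label{eq:pop}
  R_k=\EE(y-\beta^\top z)^2,\qquad\text{where } z=M^\top\phi_k(x)\text{ and }
  \beta=(\lambda\Id+\EE zz^\top)^{-1}\EE yz .
\end{equation}

\begin{theorem}[Limit risk]\label{thm:limit}
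For every fixed $k\geq0$, $\phi_k(x)$ is well defined and square integrable, and
$\Rr^{(k)}\to R_k$ in probability as $n\to\infty$.
\end{theorem}

This reduces \eqref{eq:goal} to an inequality between numbers.

\begin{corollary}\label{cor:crit}
Suppose that $R_1<R_0\leq\EE y^2$, and let $\rho>0$. There are $\epsilon_0>0$ and $n_0$
such that \eqref{eq:goal} holds with probability at least $1-\rho$ whenever
$0\leq\epsilon\leq\epsilon_0$ and $n\geq n_0$.
\end{corollary}

\begin{proof}
Otherwise, along some sequence with $n\to\infty$ and $\epsilon\to0$, the inequality
$\Rr^{(1)}<\min(\Rr^{(0)},\Rr^{(\infty)})$ would fail with probability more than $\rho$.
But its two sides converge in probability to $R_1$ and $R_0$, by Thm.~\ref{thm:limit} and
Prop.~\ref{prop:over}.
\end{proof}

Thus $k^\star=1$ works. On the same event, $\Rr^{(k)}$ has a limit larger than $\Rr^{(1)}$,
so its minimum over $k$ is attained at a finite positive order.

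\subsection{Proof of Theorem~\ref{thm:limit}}

We need one deterministic estimate.

\begin{lemma}\label{lem:cheb}
Let $V_i=\|x_i\|+\frac1n\sum_j\|x_j\|$. Then $\|x_i^{(k)}\|\leq2^kV_i$ for all $i$, $k$ and
$\epsilon$.
\end{lemma}

\begin{proof}
Fix $i$ and put $r_j=\|x_j-x_i\|$. Weights decrease with distance, so
$(a_{ij}-a_{il})(r_j-r_l)\leq0$. Summing over $j$ and $l$ gives Chebyshev's sum inequality
$n\sum_ja_{ij}r_j\leq(\sum_ja_{ij})(\sum_jr_j)$. Hence
\[
  \sum_jL_{ij}r_j\leq\frac1n\sum_jr_j\leq V_i .
\]
Since $V_j\leq V_i+r_j$, we get $LV\leq2V$ entrywise. Therefore
$\|x_i^{(k)}\|\leq(L^kV)_i\leq2^kV_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Smoothing commutes with relabeling the nodes, so the law of $(x_i,y_i,x_i^{(k)})$ is the
same for all $i\leq n$.

\emph{One node.} We show by induction on $k$ that
\begin{equation}\label{eq:L2}
  x_1^{(k)}\to\phi_k(x_1)\quad\text{in }L^2 .
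\end{equation}
This is trivial for $k=0$. If it holds for $k$, then $\phi_k(x)$ is integrable, so
$\phi_{k+1}$ is well defined. Write
\[
  x_1^{(k+1)}=
  \frac{\frac1n\sum_ja_{1j}\phi_k(x_j)+\frac1n\sum_ja_{1j}\big(x_j^{(k)}-\phi_k(x_j)\big)}
       {\frac1n\sum_ja_{1j}} .
\]
As $a_{1j}\leq2$, the second average in the numerator has expected norm at most
$2\EE\|x_1^{(k)}-\phi_k(x_1)\|\to0$. In the other two averages, the contributions of
$\epsilon_n$ and of $j=1$ vanish. By the law of large numbers conditionally on $x_1$, these
averages tend to $\deg(x_1)\phi_{k+1}(x_1)$ and to $\deg(x_1)>0$. So
$x_1^{(k+1)}\to\phi_{k+1}(x_1)$ in probability. By Lemma~\ref{lem:cheb}, this sequence is
bounded in $L^4$, since $\EE V_1^4\leq16\,\EE\|x\|^4$. Its squared norm is thus uniformly
integrable, and it converges in $L^2$.

\emph{The risk.} In $\RR^{p+1}$, let $\hat u_i=(z_i^{(k)},y_i)$ and
$u_i=(M^\top\phi_k(x_i),y_i)$. Let $\hat\Gamma_\tr$ and $\hat\Gamma_\te$ be the averages of
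$\hat u_i\hat u_i^\top$ over $I_\tr$ and $I_\te$. Replacing $\hat u_i$ by $u_i$ changes
either average by a matrix of expected norm at most
\[
  \EE\|\hat u_1\hat u_1^\top-u_1u_1^\top\|
  \leq\EE\big[\|\hat u_1-u_1\|\,(\|\hat u_1\|+\|u_1\|)\big],
\]
which tends to $0$ by \eqref{eq:L2} and Cauchy--Schwarz. The $u_i$ are iid, so
$\hat\Gamma_\tr$ and $\hat\Gamma_\te$ tend in probability to $\Gamma=\EE u_1u_1^\top$.
Since $\lambda>0$, $\hat\beta$ is a continuous function of the positive semi-definite
matrix $\hat\Gamma_\tr$, and thus $\hat w=(\hat\beta,-1)$ tends to $w=(\beta,-1)$. Finally,
$\Rr^{(k)}=\hat w^\top\hat\Gamma_\te\hat w\to w^\top\Gamma w=R_k$.
\end{proof}

\section{Finite smoothing: Linear Regression}\label{sec:reg}

Here $x\sim\Nn_{0,\Sigma}$ with $\Sigma$ positive definite, and $y=x^\top\beta^\star$. Let
$\Sigma^{(k)}=(\Id+\Sigma^{-1})^{-2k}\Sigma$. For $S$ positive semi-definite, define
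\[
  \Rreg(S)=\big\|(\Id-H_S)\Sigma^{1/2}\beta^\star\big\|^2,\qquad
  H_S=S^{1/2}M(\lambda\Id+M^\top SM)^{-1}M^\top S^{1/2}.
\]
The hypothesis is that of \cite[Thm.~2]{K}.

\begin{assump}\label{ass:reg}
$\Rreg(\Sigma^{(1)})<\Rreg(\Sigma)$.
\end{assump}

\begin{theorem}[Beneficial smoothing for regression]\label{thm:reg}
Under Assumption~\ref{ass:reg}, for every $\rho>0$ there are $\epsilon_0>0$ and $n_0$ such
that \eqref{eq:goal} holds with probability at least $1-\rho$ whenever
$0\leq\epsilon\leq\epsilon_0$ and $n\geq n_0$.
\end{theorem}

\subsection{Exact computation and proof}

\begin{proposition}[Regression risk at every order]\label{prop:reg}
For all $k\geq0$, $R_k=\Rreg(\Sigma^{(k)})\leq\EE y^2$.
\end{proposition}

\begin{proof}
By \eqref{eq:bayes}, $\phi_1(x)=Bx$, and then $\phi_k(x)=B^kx$ by linearity. Write
$x=\Sigma^{1/2}g$, $b=\Sigma^{1/2}\beta^\star$ and $S=\Sigma^{(k)}$. Since $B$ and $\Sigma$
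commute, in \eqref{eq:pop} we have $z=M^\top S^{1/2}g$ and $y=g^\top b$. Hence
$\beta=(\lambda\Id+M^\top SM)^{-1}M^\top S^{1/2}b$ and $y-\beta^\top z=g^\top(\Id-H_S)b$,
which gives the formula. The nonzero eigenvalues of the symmetric matrix $H_S$ are
$s/(\lambda+s)\in(0,1)$, where $s$ runs over the eigenvalues of $M^\top SM$. So
$R_k\leq\|b\|^2=\EE y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Prop.~\ref{prop:reg} and Assumption~\ref{ass:reg} give $R_1<R_0\leq\EE y^2$. Apply
Cor.~\ref{cor:crit}.
\end{proof}

\section{Finite smoothing: classification}\label{sec:cl}

Now $y$ is uniform on $\{-1,1\}$ and, given $y$, $x\sim\Nn_{y\mu,\Id}$. Let
$\nu=M^\top\mu$.

\begin{theorem}[Beneficial smoothing for classification]\label{thm:cl}
Suppose that $\nu\neq0$ and
\begin{equation}\label{eq:sep}
  e^{\|\mu\|^2/2}\geq3\,(1+\lambda+\|\nu\|^2).
\end{equation}
For every $\rho>0$ there are $\epsilon_0>0$ and $n_0$ such that \eqref{eq:goal} holds with
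probability at least $1-\rho$ whenever $0\leq\epsilon\leq\epsilon_0$ and $n\geq n_0$.
\end{theorem}

Since $\|\nu\|\leq\|\mu\|$, condition \eqref{eq:sep} holds as soon as $\|\mu\|$ exceeds a
threshold that depends only on $\lambda$. For instance, $\|\mu\|\geq3$ suffices when
$\lambda\leq20$. This gives \cite[Thm.~5]{K}, whose proof needs $\|\mu\|\gtrsim\sqrt d$.
As in that proof, $\epsilon_0$ and $n_0$ depend on the parameters of the model, including
$\mu$.

\subsection{Exact computation and proof}

Let $\sigma(t)=1/(1+e^{-t})$ and $c_\mu=\EE\,\sigma(\|\mu\|^2+\mu^\top g)\in(0,1)$. Define
\[
  \Rcl(s,c)=1-\frac{c^2\|\nu\|^2}{q}\Big(1+\frac\lambda q\Big),
  \qquad\text{where } q=\lambda+s+c\|\nu\|^2 .
\]

\begin{proposition}[Classification risk with zero and one step]\label{prop:cl}
For every $\mu$, $R_0=\Rcl(1,1)$ and $R_1=\Rcl(1/4,c_\mu)$.
\end{proposition}

\begin{proof}
Suppose that, for some $s$ and $c$,
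\begin{equation}\label{eq:mom}
  \EE\,y\phi_k(x)=c\mu,\qquad \EE\,\phi_k(x)\phi_k(x)^\top=s\,\Id+c\mu\mu^\top .
\end{equation}
Then $\EE yz=c\nu$ and $\EE zz^\top=s\,\Id+c\nu\nu^\top$. So $\beta=c\nu/q$, and
\[
  R_k=1-\frac{2c^2\|\nu\|^2}{q}+\frac{c^2\|\nu\|^2(q-\lambda)}{q^2}=\Rcl(s,c).
\]
Write $x=y(\mu+g)$ with $g$ independent of $y$. For $k=0$, \eqref{eq:mom} holds with
$s=c=1$.

For $k=1$, apply \eqref{eq:bayes} with $\Sigma=\Id$ to each class. It shows that
$\phi_1(x)$ is the average of $\frac{x+\mu}2$ and $\frac{x-\mu}2$ with weights in the ratio
$d_\mu(x)/d_{-\mu}(x)=e^{\mu^\top x}$. That is,
$\phi_1(x)=\frac{x-\mu}2+\sigma(\mu^\top x)\mu$. This function is odd, so
\[
  y\phi_1(x)=\phi_1(\mu+g)=\tfrac12g+\tau\mu,\qquad \tau=\sigma(\|\mu\|^2+\mu^\top g).
\]
Its mean is $c_\mu\mu$. Gaussian integration by parts (Stein's identity
$\EE\,gf(g)=\EE\nabla f(g)$) and $\sigma'=\sigma-\sigma^2$ give
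$\EE\,\tau g=\EE[\tau-\tau^2]\,\mu$. Its second moment is therefore
\[
  \tfrac14\Id+\EE[\tau-\tau^2]\,\mu\mu^\top+\EE[\tau^2]\,\mu\mu^\top
  =\tfrac14\Id+c_\mu\mu\mu^\top .
\]
So \eqref{eq:mom} holds with $s=1/4$ and $c=c_\mu$.
\end{proof}

In other words, one step lowers the noise level $s$ from $1$ to $1/4$, and pulls the class
means together by the factor $c_\mu$. It remains to check that the first effect wins.

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Let $q_0=1+\lambda+\|\nu\|^2$ and $q_1\leq q_0-\frac34$ be the values of $q$ for $k=0$ and
$k=1$. From $1-\sigma(t)\leq e^{-t}$ and \eqref{eq:sep},
\begin{equation}\label{eq:c}
  1-c_\mu\leq\EE\,e^{-\|\mu\|^2-\mu^\top g}=e^{-\|\mu\|^2/2}\leq\frac1{3q_0},
\end{equation}
so $c_\mu^2\geq1-\frac2{3q_0}$. Since $\nu\neq0$, we have $R_0<1=\EE y^2$, and
\[
  \frac{1-R_1}{1-R_0}=\frac{c_\mu^2q_0}{q_1}\cdot\frac{1+\lambda/q_1}{1+\lambda/q_0}
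  \geq\frac{q_0-2/3}{q_0-3/4}>1 .
\]
Thus $R_1<R_0$, and Cor.~\ref{cor:crit} applies.
\end{proof}

\section{Conclusion and outlooks}

Both theorems of \cite{K} follow from a rearrangement inequality, the law of large numbers
and exact Gaussian computations. The convergence argument uses only four moments of the
latent variables, and a bounded positive kernel that decreases with distance. For other
models of this kind, \eqref{eq:goal} therefore reduces to comparing $R_1$ with $R_0$. Our
analysis keeps $k$ and $d$ fixed. It also leaves out Bernoulli edges, whose weights are not
monotone in the distance, and a closed form for the classification risk when $k\geq2$.

\appendix

\section{Finite-sample rates}\label{app:rates}

Replacing the law of large numbers by Bernstein's inequality makes the argument
quantitative, still without chaining. We treat both problems together by writing
$x\sim\frac12(\Nn_{\mu,\Sigma}+\Nn_{-\mu,\Sigma})$, with $\mu=0$ for regression and
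$\Sigma=\Id$ for classification. Fix $k\in\{0,1\}$ and let
$\gamma=\lambda+\lambda_{\min}(\EE zz^\top)$, with $z$ as in \eqref{eq:pop}. Thus
$\gamma=\lambda+\lambda_{\min}(M^\top\Sigma^{(k)}M)$ for regression and $\gamma\geq1/4$ for
classification. The letter $C\geq1$ denotes quantities bounded by a polynomial in $d$,
$\|\Sigma\|$, $|\Id+\Sigma|$, $1/\alpha$, $1/\gamma$, and $\|\beta^\star\|$ or $\|\mu\|$.
They do not depend on $n$, $\rho$ or $\epsilon$.

\begin{theorem}[Risk with at most one step of smoothing]\label{thm:rates}
Let $\rho\in(0,1)$, $\delta=\sqrt{\log(n/\rho)/n}$ and $\eta=\epsilon+\delta$. There is $C$
such that, if $C\eta\leq1$, then with probability at least $1-\rho$,
\[
  |\Rr^{(k)}-R_k|\leq C\eta .
\]
For $k=0$, one may take $\eta=\sqrt{\log(2/\rho)/n}$ instead.
\end{theorem}

\begin{proof}
We use Bernstein's inequality in the following form \cite[Sec.~2.8]{Ver}. If
$\xi_1,\dots,\xi_m$ are iid with $\EE e^{|\xi_1|/K}\leq2$, and $0<t\leq m$, then with
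probability at least $1-2e^{-t}$ their average is within $C_0K\sqrt{t/m}$ of $\EE\xi_1$,
where $C_0$ is absolute.

Let $G(x)=1+\|x\|$ and $F=G^2\min(1,\eta/\deg)$. Any variable with $|\xi|\leq CG(x)^2$
satisfies the hypothesis with $K\leq C$. We apply the inequality to the averages of
\begin{enumerate}
\item[(a)] each entry of $u_iu_i^\top$, over $I_\tr$ and over $I_\te$, with $u_i$ as in
  Sec.~\ref{sec:limit};
\item[(b)] $G(x_i)$ and $F(x_i)$, over all nodes;
\item[(c)] each coordinate of $W_g(x_i,x_j)\,(1,x_j)$, over $j\neq i$, for each $i$ and
  conditionally on $x_i$.
\end{enumerate}
There are $N\leq Cn$ averages, each with at least $\alpha n$ terms. Take $t=\log(2N/\rho)$,
which is at most $\alpha n$ because $C\eta\leq1$. With probability at least $1-\rho$, all
the averages are within $C\delta$ of their means. We work on this event.

Let $k=1$. By (b) and Lemma~\ref{lem:cheb}, $\|x_i^{(1)}\|\leq CG(x_i)$. The same bound
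holds for $\|\phi_1(x_i)\|$ and $|y_i|$, by their explicit forms. Adding $\epsilon$ and the
term $j=i$ to (c) gives
\[
  \Big|\frac1n\sum_ja_{ij}-\deg(x_i)\Big|\leq C\eta,\qquad
  \Big\|\frac1n\sum_ja_{ij}x_j-\deg(x_i)\phi_1(x_i)\Big\|\leq C\eta\,G(x_i).
\]
Since $\sum_ja_{ij}x_j=(\sum_ja_{ij})x_i^{(1)}$, it follows that
$\deg(x_i)\|x_i^{(1)}-\phi_1(x_i)\|\leq C\eta\,G(x_i)$. Together with the bounds by
$CG(x_i)$, this yields
\[
  \|\hat u_i\hat u_i^\top-u_iu_i^\top\|\leq CF(x_i)\quad\text{for all } i .
\]
Now $\deg=\frac12(d_\mu+d_{-\mu})$, and
$\Nn_{\mu,\Sigma}/d_\mu=|\Id+\Sigma|\,\Nn_{\mu,\Sigma+\Sigma^2}$ because
$\Sigma^{-1}-(\Id+\Sigma)^{-1}=(\Sigma+\Sigma^2)^{-1}$. Therefore
\[
  \EE F(x)\leq\eta\,\EE\frac{G(x)^2}{\deg(x)}
  \leq\eta\,|\Id+\Sigma|\sum_\pm\int G^2\,\Nn_{\pm\mu,\Sigma+\Sigma^2}\leq C\eta .
\]
By (a) and (b), $\hat\Gamma_\tr$ and $\hat\Gamma_\te$ are then within some
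$\theta\leq C\eta$ of $\Gamma$. For $k=0$ we have $\hat u_i=u_i$, so only the $N\leq C$
averages in (a) are needed, which gives the same conclusion with the other value of $\eta$.

Let $S=\EE zz^\top$ and $b=\EE yz$, and let $\hat S$, $\hat b$ be the corresponding blocks
of $\hat\Gamma_\tr$. The smallness condition ensures $\theta\leq\gamma/2$, so
\[
  \|\hat\beta-\beta\|
  =\big\|(\lambda\Id+\hat S)^{-1}\big(\hat b-b-(\hat S-S)\beta\big)\big\|
  \leq\frac{2\theta}\gamma(1+\|\beta\|)\leq C\eta,
\]
using $\|\beta\|\leq\|\Gamma\|/\gamma\leq C$. We conclude that
\[
  |\Rr^{(k)}-R_k|\leq\theta\|\hat w\|^2
  +\|\Gamma\|\,\|\hat w-w\|\,(\|\hat w\|+\|w\|)\leq C\eta. \qedhere
\]
\end{proof}

\paragraph{Comparison with the original estimates.}
The one-step bounds of \cite[Thms.~4 and 7]{K} have a bias of order $\epsilon^{1/5}$ for
regression and $\epsilon^{1/4}+\epsilon^{-3}e^{-\|\mu\|^2/4}$ for classification, plus a
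sampling error of order $\mathrm{poly}(1/\epsilon)\log n\sqrt{(d+\log(1/\rho))/n}$.
Thm.~\ref{thm:rates} improves the dependence on $\epsilon$ and $n$, and keeps that on
$\rho$. We have not tracked the exponents of the model parameters in $C$, and claim no
improvement there. In \cite{K}, factors exponential in $d$ multiply only the bias. Our
bound can be put in this form, since $C\delta\leq C^2\epsilon+\delta/\epsilon$ for
$\epsilon>0$ and $\delta\leq1$.

Finally, \cite{K} centers the classification risk at $\Rcl(1/4,1)$ rather than at the exact
limit $R_1$. With $a=c\|\nu\|^2/q$ and $\ell=\lambda/q$, we have
$-\partial_c\Rcl=2a(1+\ell)-a^2(1+2\ell)$, which lies in $[-1,2]$ because $a+\ell\leq1$.
By the first inequality in \eqref{eq:c}, valid for every $\mu$, the two centerings differ
by at most $2e^{-\|\mu\|^2/2}$.

\end{document}
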